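# The Limits of Dimension-wise Variable Selection in Sparse Sliced Inverse Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adaptive Cholesky matrix penalization aims to recover the support of each dimension of the central subspace separately. We determine how small a coefficient any method can tolerate in this task, for well-conditioned Gaussian covariates, a continuous outcome and a fixed number $d\ge2$ of dimensions. Let $\lambda$ be the signal strength, $g$ the relative eigengap and $\vartheta\in(0,2]$ the sliced stability exponent. The minimax threshold for the smallest non-zero coefficient is

$$\Big(\frac{\log p}{n\lambda}\Big)^{1/2}+\frac1g\Big\{(n\lambda)^{-1/2}+(n\lambda)^{-2\vartheta/(2\vartheta+1)}+\frac{p^{1/2}}{n}+n^{-\vartheta}\Big\}.$$

This holds up to constants if $\vartheta\ge1/2$, and up to an arbitrarily small power of $n$ in the last term otherwise. The lower bound needs $\lambda$ and the coefficient bound to be below fixed constants and the class constant to be large. The upper bound uses an estimator tuned with the class parameters. Only the first term is needed to find the union of the supports. Thus, when $p\gg n^2$, the individual supports can be unrecoverable even if the central subspace is known. We also show that no method that sees the outcome only through a fixed number of equal-sized slices is dimension-wise selection consistent over these models.

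## 1. Introduction

Consider a scalar outcome $y$ that depends on a $p$-variate predictor $X$ through the multiple index model

$$y=f(\beta_1^\top X,\ldots,\beta_d^\top X,\varepsilon),\tag{1.1}$$

where the link $f$ is unknown and $\varepsilon$ is independent of $X$. Sliced inverse regression (SIR; Li, 1991) estimates the central subspace, which is the span of $\beta_1,\ldots,\beta_d$. If these vectors are sparse, two selection problems arise. One is to find the covariates that appear in some index. The other, which we call *dimension-wise selection*, is to find the covariates in each index, once a basis of the subspace has been fixed.

Existing optimality theory concerns the subspace or a single index. Lin et al. (2021), Tan et al. (2020) and Huang et al. (2023) obtained minimax rates for the subspace. Neykov et al. (2016) found the optimal sample size for support recovery with one index and identity covariance. Chen et al. (2010) and Qian et al. (2019) gave sufficient conditions for consistent variable selection with several indices.

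Building on the Lasso SIR of Lin et al. (2019), Nghiem et al. (2021) proposed Cholesky matrix penalization (CHOMP), an adaptive version, and a projection information criterion (PIC) for tuning. Their selection theorems are dimension-wise. They require $p/n\to0$ and an initial estimator of every $\beta_j$ whose error is negligible relative to the smallest non-zero coefficient. We know of no earlier result that determines when such accuracy is possible.

This paper answers that question for Gaussian covariates. First, we prove a lower bound for all selection rules. It involves the eigengap, the smoothness of the inverse regression curve and the ratio $p^{1/2}/n$, none of which appears in the minimax rate for the subspace. Second, we construct an estimator that attains the bound, apart from a factor $n^{\epsilon}$ in one term that matters only for rough curves. It allows $p\gg n$ and needs no incoherence condition or assumed initial estimator. Finally, we bound from below the number of slices that CHOMP and related methods need.

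Several tools come from other problems. Rotating two close eigenvectors is a standard lower bound device in principal component analysis (e.g., Li et al., 2021). Two of our terms are rates for quadratic functionals (Bickel and Ritov, 1988; Collier et al., 2017), and Fan et al. (2019) found a barrier at $p=n^2$ for the functional $\mu^\top\Sigma^{-1}\mu$. The term $n^{-\vartheta}$ corresponds to the fixed-design rate for variance estimation of Wang et al. (2008). For random designs, see Shen et al. (2020), who match moments within sparsely occupied cells, and Aronow and Lopatto (2026). Our contribution is to show that these obstacles govern dimension-wise selection, and that together with the usual logarithmic term they account for the whole threshold.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_d(\cdot)$ for the $d$th singular value. For a matrix $A$, $A_{k\cdot}$ is its $k$th row and $|A|_J=\sum_{k\in J}\|A_{k\cdot}\|$. The coordinate vectors are $e_k$. Unless stated otherwise, constants $c,C$ depend only on the quantities $d,K,\vartheta$ fixed in Section 4.

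## 2. A review of CHOMP and its target

Let $X\sim N(0,\Sigma)$. Suppose that $\Lambda=\mathrm{var}\{E(X\mid y)\}$ has rank $d$, with non-zero eigenvalues $\lambda_1>\cdots>\lambda_d$ and unit eigenvectors $\eta_j$. The dimensions targeted by Nghiem et al. (2021) and their supports are

$$\beta_j=\Sigma^{-1}\eta_j,\qquad S_j=\{k:\beta_{jk}\ne0\},\qquad S=\bigcup_jS_j,\qquad s=|S|.\tag{2.1}$$

CHOMP divides the data into $H$ slices by the order of $y$ and computes the eigenvectors $\hat\eta_j$ of the covariance matrix of the slice means. It then minimizes $\frac12\|\hat L^\top\beta-\hat L^{-1}\hat\eta_j\|^2+\mu_j\|\beta\|_1$, where $\hat L$ is the Cholesky factor of the sample covariance matrix $\hat\Sigma$. The adaptive weights and PIC are both built from $\hat\Sigma^{-1}\hat\eta_j$.

It is useful to separate the subspace from the choice of basis in (2.1). Let $B$ be any basis of the central subspace with $B^\top\Sigma B=I_d$. Let $u=F(y)$, where $F$ is the distribution function of $y$, assumed continuous. Put

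$$Z=B^\top X,\qquad a(u)=E(Z\mid u),\qquad \Gamma=\int_0^1a(u)a(u)^\top du,\qquad G=B^\top\Sigma^2B.$$

Then $E(X\mid u)=\Sigma Ba(u)$ and $\Lambda=\Sigma B\Gamma B^\top\Sigma$, so

$$\beta_j=Bv_j,\qquad \Gamma Gv_j=\lambda_jv_j,\qquad v_j^\top Gv_l=1(j=l).\tag{2.2}$$

The union $S$ depends on $B$ alone, but the sets $S_j$ depend also on $\Gamma$ and $G$. The matrix $\Gamma$ is quadratic in an unknown curve. The matrix $G$ is quadratic in $\Sigma B$, which can be dense however sparse $B$ is.

## 3. A dimension-wise selector

Our estimator first selects $S$ and then estimates the rotation in (2.2). It uses the parameters $d,K,\vartheta,\lambda,\rho$ of the class in Section 4. Split the sample into five equal parts. In describing and analyzing the estimator we write $n$ for the size of each part, which affects only constants. If a step is undefined, the output is arbitrary.

**Step 1 (coarse slices).** Let $H_0=\max\{d,\lceil(2K)^{1/\vartheta}\rceil\}$. Cut the line into $H_0$ slices at the empirical $h/H_0$ quantiles of $y$ in part 1. Let $\iota(y)\in\{0,1\}^{H_0}$ be the vector of slice indicators.

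**Step 2 (the union).** Let $\mathcal X$ and $\mathcal Y$ have rows $x_i^\top$ and $\iota(y_i)^\top$ from part 2. Set $\theta=\rho\lambda^{1/2}/(6KH_0^{1/2})$, $\mu=\theta/(100K)$ and $\mathcal A_0=\emptyset$. For $l=1,\ldots,\lceil\log_2p\rceil$, compute

$$\hat\Theta^{(l)}\in\arg\min_\Theta\Big\{\frac1{2n}\|\mathcal Y-\mathcal X\Theta\|_F^2+\mu|\Theta|_{\mathcal A_{l-1}^c}\Big\},\qquad \mathcal A_l=\{k:\|\hat\Theta^{(l)}_{k\cdot}\|>\theta\}.\tag{3.1}$$

Let $\hat S$ be the last of these sets. This is a group version of the multi-stage relaxation of Zhang (2013). When $n>p$, each stage is a group adaptive CHOMP problem with weights zero and one.

**Step 3 (two bases).** On parts 3 and 4 separately, regress $\iota(y)$ on $X_{\hat S}$ by least squares without intercept, and pad the coefficient matrices with zero rows. Let $\hat B_1,\hat B_2\in\mathbb R^{p\times d}$ hold their $d$ leading left singular vectors.

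**Step 4 (the rotation).** Let $m=\max\{2,\lfloor n(n\lambda)^{-2/(2\vartheta+1)}\rfloor\}$. Discard fewer than $m$ observations of part 5 so that its size is a multiple of $m$. Sort the rest by $y$ into consecutive blocks of size $m$, and write $i\sim l$ if $i\ne l$ share a block. With $U_i=\hat B_1^\top x_i$ and $V_i=\hat B_2^\top x_i$, and sums over ordered pairs, define

$$\hat N=\frac1n\sum_iU_iV_i^\top,\qquad \hat G=\frac{\sum_{i\ne l}(x_i^\top x_l)U_iV_l^\top}{n(n-1)},\qquad \hat\Gamma=\frac{\sum_{i\sim l}U_iV_l^\top}{n(m-1)}.$$

Let $\hat v_j$ be a unit eigenvector for the $j$th largest eigenvalue of $\hat T=\hat N^{-1}\hat\Gamma\hat N^{-1}\hat G$. The output is

$$\hat S_j=\{k:|(\hat B_2\hat v_j)_k|>\rho/(2K)\}.$$

The form of $\hat\Gamma$ goes back to Hsing and Carroll (1992) and Zhu and Ng (1995). We use two independent bases to avoid a second-order error of size $s/(n\lambda)$, which would restrict the sparsity.

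## 4. Theoretical Results

Fix $d\ge2$, $K\ge1$ and $\vartheta\in(0,2]$. The parameters $p\ge d+4$, $\lambda>0$, $g\in(0,1]$ and $\rho>0$ may vary with $n$. Let $\mathcal M$ be the class of models (1.1) with continuous $F$ that satisfy the following conditions.

- **(C1)** $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.
- **(C2)** $\lambda\le\lambda_d\le\lambda_1\le K\lambda$, and $\lambda_j-\lambda_{j+1}\ge g\lambda$ for $j<d$.
- **(C3)** For every $H\ge1$, every partition of $[0,1]$ into intervals $J_1,\ldots,J_H$ with lengths in $[1/(2H),2/H]$, and every $v\in\mathbb R^d$,
$$\sum_h|J_h|\,\mathrm{var}\{v^\top a(u)\mid u\in J_h\}\le KH^{-\vartheta}v^\top\Gamma v.$$
- **(C4)** $|\beta_{jk}|\ge\rho$ for all $j$ and all $k\in S_j$.

Conditions (C1)–(C3) are quantitative Gaussian versions of the first three conditions of Nghiem et al. (2021). We add an eigengap, without which the $S_j$ need not be defined. Condition (C3) is the sliced stability condition of Lin et al. (2018, 2021) with explicit constants. No sparsity parameter is needed, because (C1) and (C4) imply $s\rho^2\le dK^2$.

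Define

$$r_n=\Big(\frac{\log p}{n\lambda}\Big)^{1/2},\qquad \delta_n=(n\lambda)^{-1/2}+(n\lambda)^{-2\vartheta/(2\vartheta+1)}+\frac{p^{1/2}}n.$$

The lower bounds assume

$$K\ge K_0,\qquad \lambda\le\lambda_0,\qquad \rho\le1/8,\tag{4.1}$$

where $K_0$ and $\lambda_0$ are positive constants depending only on $d$. Selection rules use $n$ independent observations and may be randomized. All proofs are in the Supplementary Material.

**Theorem 1.** *Assume (4.1). For every $\epsilon>0$ there is $c=c(d,\vartheta,\epsilon)>0$ such that, if*

$$\rho\le c\{r_n+g^{-1}(\delta_n+n^{-\vartheta-\epsilon})\},$$

*then every selection rule has $\sup_{\mathcal M}\mathrm{pr}(\hat S_j\ne S_j\text{ for some }j)\ge1/3$. If $\rho\le cr_n$, the same bound holds for estimating $S$.*

**Theorem 2.** *For every $\alpha>0$ there is $C=C(d,K,\vartheta,\alpha)$ such that, if*

$$\rho\ge C\{r_n+g^{-1}(\delta_n+n^{-\vartheta})\},$$

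*then the estimator of Section 3 has $\sup_{\mathcal M}\mathrm{pr}(\hat S_j\ne S_j\text{ for some }j)\le\alpha$. If only $\rho\ge Cr_n$, it still has $\sup_{\mathcal M}\mathrm{pr}(\hat S\ne S)\le\alpha$.*

The two theorems match up to constants whenever $n^{-\vartheta}=O(\delta_n)$. This holds if $\vartheta\ge1/2$, if $\lambda\le n^{\vartheta-1/2}$, or if $p\ge n^{2-2\vartheta}$. In all other cases they match up to a factor $n^\epsilon$.

For example, fix $\lambda$ and $g$, and let $p\asymp n^\gamma$ with $0<\gamma<2$. Under (4.1), the threshold for the union is $\{\log(n)/n\}^{1/2}$, while the dimension-wise threshold is

$$n^{-\min\{1/2,\ \vartheta,\ 1-\gamma/2\}+o(1)}.$$

If $p/n^2\to\infty$, the proof of Theorem 1 gives an error probability of at least $1/2-o(1)$ even with $s=d$, $g=1$ and $\rho=1/8$. In that construction the entire conditional law of $y$ given $X$ is known. Only the covariances involving inactive covariates are unknown. Nghiem et al. (2021) explore $n<p$ under a banded covariance matrix, in order to estimate its Cholesky factor. Theorem 1 shows that for $p\gg n^2$ some further assumption of this kind is necessary for every method.

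The next result concerns the slicing used by CHOMP.

**Theorem 3.** *Assume (4.1). Let $H\ge2$ divide $n$, and suppose $g\rho\le H^{-\vartheta}/3$. There are two models in $\mathcal M$, constructed without reference to $n$, with $\Sigma=I_p$ and the same central subspace, that have the following property. Every rule that uses the outcomes only through their membership in $H$ ordered slices of equal size satisfies*

$$\mathrm{pr}(\hat S_1\ne S_1)\ge\frac12-2\exp\{-n/(8H^2)\}$$

*under one of the two models.*

Theorem 3 covers CHOMP, adaptive CHOMP with the unpenalized initial estimator, the Matrix Lasso and Lasso SIR, tuned by PIC or by any other function of the sliced data. With $H$ fixed, each of them fails to be dimension-wise selection consistent in a model with fixed coefficients and a fixed eigengap. By contrast, Step 2 recovers $S$ with a fixed number of slices.

These results do not contradict Theorem 2 of Nghiem et al. (2021), which assumes an accurate initial estimator. They do limit the statement, used in the proof of their Theorem 3, that the unpenalized estimator of each dimension has error $O_p\{(p/n)^{1/2}\}$. If that held, thresholding would recover the $S_j$ whenever $\rho\gg(p/n)^{1/2}$. By Theorem 3, the statement can therefore fail for $d\ge2$ and fixed $H$. By Theorem 1, no estimator has that rate uniformly over the classes $\mathcal M$ when $\vartheta<1/2$, $\lambda\le\lambda_0$ and $g$ are fixed, and $n\lambda=p^\nu$ with $\nu>1/(1-2\vartheta)$.

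Finally, the term $p^{1/2}/n$ is exactly the cost of the basis (2.1).

**Corollary 1.** *Define $(\lambda_j,\beta_j)$, and hence $S_j$ and $\mathcal M$, by the generalized eigenproblem $\Lambda\beta_j=\lambda_j\Sigma\beta_j$, $\beta_j^\top\Sigma\beta_j=1$. Use $\hat T=\hat N^{-1}\hat\Gamma$ in Step 4. Then Theorems 1 and 2 hold with $p^{1/2}/n$ removed from $\delta_n$.*

## 5. Discussion

Dimension-wise selection can be improved well beyond the regime $p/n\to0$. For Gaussian covariates with $\vartheta\ge1/2$ and fixed $\lambda$ and $g$, coefficients of order $\{\log(p)/n\}^{1/2}$ are recoverable until $p$ reaches order $n\log n$. Beyond that point the threshold is $p^{1/2}/n$, and at $p\gg n^2$ the task becomes impossible. Corollary 1 suggests using the generalized eigenvectors when $p$ is that large.

Several questions remain. We have not removed the factor $n^\epsilon$ when $\vartheta<1/2$ and the term $n^{-\vartheta}$ dominates. Our estimator is a theoretical benchmark: it splits the sample, requires the class parameters and has not been studied numerically. We do not know whether a criterion such as PIC can tune it without loss, or whether CHOMP with a growing number of slices attains the threshold.

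## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50.

Chen, X., Zou, C. and Cook, R. D. (2010). Coordinate-independent sparse sufficient dimension reduction and variable selection. *Ann. Statist.*, 38.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.*, 20.

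Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.*, 49.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.*, 46.

Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. *J. Amer. Statist. Assoc.*, 114.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 32.

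Neykov, M., Lin, Q. and Liu, J. S. (2016). Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

Nghiem, L. H., Hui, F. K. C., Müller, S. and Welsh, A. H. (2021). Sparse sliced inverse regression via Cholesky matrix penalization. arXiv:2104.09838.

Qian, W., Ding, S. and Cook, R. D. (2019). Sparse minimum discrepancy approach to sufficient dimension reduction with simultaneous variable selection in ultrahigh dimension. *J. Amer. Statist. Assoc.*, 114.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48.

Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. *Ann. Statist.*, 48.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

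Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli*, 19.

Zhu, L.-X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica*, 5.

# Supplementary Material

## A. Additional Lemmas and Propositions

### A.1 Results for the upper bound

The following facts are immediate from (C1), (C2), (C4), (2.2) and $\Lambda\preceq\Sigma$. The eigenvalues of $G$ lie in $[K^{-1},K]$, and those of $\Gamma$ lie in $[\lambda/K,K^2\lambda]$. Also,

$$\|B\|,\ \|\Sigma B\|,\ \|v_j\|\le K^{1/2},\qquad K^{-1}\le\|\beta_j\|\le K,\qquad \lambda,\rho\le K,\qquad s\rho^2\le dK^2.\tag{A.1}$$

Moreover, $\|B_{k\cdot}\|\ge\rho K^{-1/2}$ for $k\in S$, and $B_{k\cdot}=0$ otherwise.

**Proposition 1** (Raskutti et al., 2010, Theorem 1). *Let $\mathcal X$ have $n$ independent $N(0,\Sigma)$ rows. For universal constants $c,C$, with probability at least $1-Ce^{-cn}$, every $v\in\mathbb R^p$ satisfies*

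$$n^{-1/2}\|\mathcal Xv\|\ge\tfrac14\|\Sigma^{1/2}v\|-9\{\max_k\Sigma_{kk}\log(p)/n\}^{1/2}\|v\|_1.$$

**Lemma 1.** *Let $q=1+\vartheta/2$. In $\mathcal M$, we have $E(\|a(u)\|^2/\lambda)^q\le C$ and, for all $x>0$,*

$$\Xi(x):=\iint_{|u-u'|\le x}\|a(u)-a(u')\|^2\,du\,du'\le C\lambda x^{1+\vartheta}.$$

*Proof.* Let $a_H$ average $a$ over the regular partition into $H$ intervals. Then $\|a_H\|^2\le H\,\mathrm{tr}\,\Gamma$ everywhere, and (C3) gives $E\|a-a_H\|^2\le KH^{-\vartheta}\mathrm{tr}\,\Gamma$. By Markov's inequality,

$$\mathrm{pr}(\|a\|^2>4H\,\mathrm{tr}\,\Gamma)\le KH^{-1-\vartheta}$$

for every integer $H\ge1$. Since $\mathrm{tr}\,\Gamma\le C\lambda$, the first claim follows.

For $x>1/4$, use $\Xi(x)\le2\,\mathrm{tr}\,\Gamma$. For $x\le1/4$, put $H=\lfloor1/(3x)\rfloor$. Consider the two partitions with cut points $h/H$ and $(h+1/2)/H$, respectively, for $1\le h<H$. Both are allowed in (C3), and two points within distance $x$ share an interval of at least one of them. If $\bar a_J$ is the mean of $a$ on an interval $J$, then

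$$\iint_{J\times J}\|a(u)-a(u')\|^2\,du\,du'=2|J|\int_J\|a-\bar a_J\|^2.$$

Summing over both partitions gives $\Xi(x)\le8KH^{-1-\vartheta}\mathrm{tr}\,\Gamma$. ∎

**Lemma 2.** *Let $b_1,b_2$ be fixed unit vectors in $\mathbb R^p$. Let $m\ge2$ divide $n$, and form blocks as in Step 4. In $\mathcal M$,*

$$E\left|\frac{\sum_{i\sim l}(b_1^\top x_i)(b_2^\top x_l)}{n(m-1)}-b_1^\top\Lambda b_2\right|\le C\{(\lambda/n)^{1/2}+(nm)^{-1/2}+\lambda(m/n)^\vartheta\}.$$

*Proof.* Write $a_i=a(u_i)$ and $b_r^\top x_i=b_r^\top\Sigma Ba_i+\varepsilon_{ri}$ for $r=1,2$. Given all the $u_i$, the blocks are fixed and the pairs $(\varepsilon_{1i},\varepsilon_{2i})$ are independent and centered. Put $\gamma_i=E\{(b_1^\top x_i)^2+(b_2^\top x_i)^2\mid u_i\}$. By Jensen's inequality, each fixed moment of $\gamma_i$ and of $\|a_i\|$ is bounded. Let $q'$ be the exponent conjugate to $q$. The statistic splits into three kinds of terms.

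*Two noise factors.* The conditional second moment is at most

$$\frac{2\sum_{i\sim l}\gamma_i\gamma_l}{n^2(m-1)^2}\le\frac{2\sum_i\gamma_i^2}{n^2(m-1)},$$

which has expectation at most $C/(nm)$.

*One noise factor.* By Jensen's and Young's inequalities, the conditional second moment of each such term is at most

$$\frac{C\sum_{i\sim l}\gamma_i\|a_l\|^2}{n^2(m-1)}\le\frac{C\lambda}{n^2}\sum_i\{\gamma_i^{q'}+(\|a_i\|^2/\lambda)^q\}.$$

By Lemma 1, this has expectation at most $C\lambda/n$.

*No noise factor.* We use the identity

$$\frac{\sum_{i\sim l}a_ia_l^\top}{n(m-1)}=\frac1n\sum_ia_ia_i^\top-\frac{\sum_{i\sim l}(a_i-a_l)(a_i-a_l)^\top}{2n(m-1)}.\tag{A.2}$$

The first term on the right has mean $\Gamma$. Its entries have variance at most $E\|a\|^4/n\le C\lambda/n$, by the same use of Young's inequality.

The subtracted matrix is positive semidefinite, so it suffices to bound its trace. If $i\sim l$, fewer than $m$ of the other observations lie between $u_i$ and $u_l$. Given $u_i,u_l$ at distance $x$, their number $N_x$ is binomial$(n-2,x)$. With $\kappa=n/(2m)$,

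$$\mathrm{pr}(N_x\le m)\le e\,Ee^{-N_x/m}\le e^{1-(n-2)x/(2m)}\le e^{2-\kappa x}.$$

The expected trace is therefore at most

$$C\kappa\iint\|a(u)-a(u')\|^2e^{-\kappa|u-u'|}\,du\,du'=C\kappa\int_0^\infty\kappa e^{-\kappa x}\Xi(x)\,dx\le C\lambda\kappa^{-\vartheta}.$$

Multiplying (A.2) by $b_1^\top\Sigma B$ on the left and $B^\top\Sigma b_2$ on the right completes the proof. ∎

**Lemma 3.** *Consider a sequence of models in $\mathcal M$ with $s/(n\lambda)\to0$, and $H_0$ non-random slices with probabilities in $[1/(2H_0),2/H_0]$. Let $\tilde\Theta$ be the least squares coefficient matrix of $\iota(y)$ on $X_S$, padded with zeros. Write $\tilde\Theta=B\tilde R+\tilde E$, where $\tilde R=B^\top\Sigma\tilde\Theta$. Then*

$$\sigma_d(\tilde R)\ge\{1-o_p(1)\}\Big(\frac{\lambda}{4KH_0}\Big)^{1/2},\qquad \|\tilde E\|_F=O_p\{(s/n)^{1/2}\},$$

*and $\max_k\|\tilde E_{k\cdot}\|=O_p[\{\log(p)/n\}^{1/2}]$. For any matrix $A$ independent of the sample, $\|A\tilde E\|_F=O_p(n^{-1/2})\|A\|_F$.*

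*Proof.* Let $\pi_h$ be the slice probabilities and $\bar a_h$ the slice means of $a$. Put $R=E\{Z\iota(y)^\top\}$. By (C3) and the choice of $H_0$,

$$RR^\top=\sum_h\pi_h^2\bar a_h\bar a_h^\top\succeq\frac1{2H_0}\sum_h\pi_h\bar a_h\bar a_h^\top\succeq\frac{\Gamma}{4H_0}\succeq\frac{\lambda}{4KH_0}I_d.$$

Extend $B$ to a $\Sigma$-orthonormal basis $(B,B_\perp)$ of the vectors supported on $S$. Then $W=B_\perp^\top X$ is standard normal and independent of $(Z,y)$. The least squares coefficients on $\tilde Z=(Z^\top,W^\top)^\top$ are $\tilde R$ and a matrix $\Phi$ with $\tilde E=B_\perp\Phi$. They satisfy

$$\begin{pmatrix}\tilde R-R\\ \Phi\end{pmatrix}=\Big(\frac1n\sum_i\tilde Z_i\tilde Z_i^\top\Big)^{-1}\frac1n\sum_i\tilde Z_i\{\iota(y_i)-R^\top Z_i\}^\top.$$

The inverse has norm $O_p(1)$ because $s/n\to0$. The summands of the last factor are centered, with expected squared Frobenius norm at most $Cs$. The left side is thus $O_p\{(s/n)^{1/2}\}$, which gives the first two claims.

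The other claims are trivial if $s=d$. Otherwise, rotating all the $W_i$ shows that $\Phi$ has the law of $O\Phi$, where $O$ is an independent Haar orthogonal matrix of order $s-d$. We have

$$E_O\|AB_\perp O\Phi\|_F^2=\|AB_\perp\|_F^2\|\Phi\|_F^2/(s-d).$$

Also, $\mathrm{pr}(|v^\top Ov'|>x)\le2e^{-(s-d)x^2/2}$ for unit vectors $v,v'$. Since $s/(s-d)\le d+1$ and $\|B_\perp\|\le K^{1/2}$, the first fact bounds $A\tilde E$. The second bounds the rows, by a union bound over the $pH_0$ entries. ∎

### A.2 Results for the lower bounds

Let $z$ denote the first $d$ coordinates of $x\in\mathbb R^p$, and put $\psi(z)=e^{1/2}(\sin z_1,\ldots,\sin z_d)^\top$. For standard normal $Z$, we have $E\psi(Z)=0$, $EZ\psi(Z)^\top=I_d$ and $E\psi(Z)\psi(Z)^\top=\sigma^2I_d$ with $\sigma^2\le e$.

Given a curve $a$ with $\int a=0$ and $\sup_u\|a(u)\|_1\le1/4$, let $P_a$ be the law of $(X,u)$ with density

$$\phi_p(x)\{1+a(u)^\top\psi(z)\},\qquad u\in[0,1],\tag{A.3}$$

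where $\phi_p$ is the standard normal density. The factor in braces is at least $1/2$. Under $P_a$, $X$ is standard normal, $u$ is uniform and $E(Z\mid u)=a(u)$. The conditional law of $u$ depends only on $Z$, so $y=u$ has the form (1.1) by the quantile transform.

Let $w=e_1+e_2\in\mathbb R^d$, and let $\zeta(u)\in\mathbb R^d$ have coordinates $2\sin(4\pi ju)1(u\le1/2)$. These are centered, orthonormal and Lipschitz. For $|t|\le1/2$, define

$$D_t=\lambda\{\mathrm{diag}(d+g,\ d,\ d-2,\ d-3,\ldots,1)+tww^\top\},$$

where only the first two diagonal entries are present if $d=2$. The baseline curve is $a_0=D_0^{1/2}\zeta$, and we write $P_0=P_{a_0}$.

**Lemma 4.** *Assume (4.1). Let $b$ be an $8\pi L$-Lipschitz function on $[0,1]$ that vanishes on $[0,1/2]$, with $\int b=0$ and $|b|\le2$. Let $|t_0|\le1/2$, $0\le\tau\le2$ and $\tau L^\vartheta\le4$. Put*

$$a=D_{t_0}^{1/2}\zeta+(\lambda\tau)^{1/2}bw,\qquad t=t_0+\tau\int b^2.$$

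*If $t=0$, then $P_a\in\mathcal M$ and $S_1=\{1\}$. If $3g\rho\le|t|\le1/2$, then $P_a\in\mathcal M$ and $S_1=\{1,2\}$. In both cases, the non-zero entries of the unit eigenvectors of $D_t$ have magnitude at least $2\rho$.*

*Proof.* We have $\|a(u)\|_1\le C_d\lambda^{1/2}\le1/4$ if $\lambda_0$ is small. Since $\zeta$ and $b$ have disjoint supports, $\Gamma=D_t$. Also $G=I_d$.

The leading $2\times2$ block of $D_t/\lambda$ has eigenvalues in $[d-1,d+2]$ that differ by $(g^2+4t^2)^{1/2}$. The remaining eigenvalues are $d-2,\ldots,1$, so (C2) holds. The eigenvectors of the block are $(\cos\varphi,\sin\varphi)$ and $(-\sin\varphi,\cos\varphi)$, where $|\varphi|<\pi/4$ and $\tan2\varphi=2t/g$. If $|\sin\varphi|<2\rho\le1/4$, then

$$|\tan2\varphi|\le\frac{2|\sin\varphi|}{1-2\sin^2\varphi}<6\rho,$$

so $|t|<3g\rho$. This proves the claims about the eigenvectors, and hence (C4).

On an interval of length at most $2/H$, the squared oscillation of $b$ is at most

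$$\min(4,16\pi L/H)^2\le(16\pi)^2(L/H)^\vartheta,$$

and that of $\zeta$ is at most $C_dH^{-2}$. The left side of (C3) is thus at most $C_d\lambda H^{-\vartheta}\|v\|^2$. Since $\Gamma\succeq\lambda I_d$, (C3) holds if $K_0$ is large. ∎

Replacing $y$ by a strictly increasing function of $y$ changes neither membership in $\mathcal M$ nor the sets $S_j$. The next lemma uses this freedom to reduce a test to one based on ranks. The use of Ramsey's theorem for such reductions follows Moran et al. (1985) and Diakonikolas et al. (2015). The *concomitants* are the $x_i$ listed in increasing order of $u_i$.

**Lemma 5.** *Let $\mathcal T\in[0,1]$ be a test based on $n$ pairs $(x_i,y_i)$, let $\mathcal F$ be a finite family of laws (A.3), and let $\alpha>0$. There are a strictly increasing map $\mathcal H$ and a test $\mathcal T^*$ based only on the concomitants such that, with $y_i=\mathcal H(u_i)$, we have $|E\mathcal T-E\mathcal T^*|\le\alpha$ under every law in $\mathcal F$.*

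*Proof.* Averaging over permutations, we may assume that $\mathcal T$ is symmetric. For a set $I=\{l_1<\cdots<l_n\}$ of positive integers, let $\mathcal T_I(x_1,\ldots,x_n)$ be the average of $\mathcal T$ over independent $y_i$ uniform on $[l_i,l_i+1)$. Put $\psi_0=1$. For $\mathbf j\in\{0,\ldots,d\}^n$, define

$$c_{\mathbf j}(I)=\int\mathcal T_I(x_1,\ldots,x_n)\prod_i\psi_{j_i}(z_i)\phi_p(x_i)\,dx_i.$$

The vectors $c(I)$ lie in a bounded finite-dimensional set. Partition it into finitely many pieces of $\ell_1$ diameter at most $\alpha/2$. By Ramsey's theorem, there is an infinite set $\{k_1<k_2<\cdots\}$ all of whose $n$-subsets give vectors in the same piece. Fix one such subset $I^*$, and let $\mathcal T^*$ be $\mathcal T_{I^*}$ evaluated at the concomitants.

For a large integer $Q$, let $\mathcal H$ map each cell $[(h-1)/Q,h/Q)$ linearly onto $[k_h,k_h+1)$. Replace $a$ by its cell averages $a_Q$. This changes the law of the sample by at most $Cn\int\|a-a_Q\|$ in total variation, which tends to zero as $Q\to\infty$, uniformly over the finite family $\mathcal F$.

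With probability at least $1-n^2/Q$, the $u_i$ fall in distinct cells. Condition on such cells. Under $P_{a_Q}$, the positions within cells are uniform and independent of the concomitants. The conditional expectation of $\mathcal T-\mathcal T^*$ is therefore

$$\sum_{\mathbf j}\{c_{\mathbf j}(I)-c_{\mathbf j}(I^*)\}\prod_ia_{Q,j_i}(u_{(i)}),$$

where $a_{Q,0}=1$ and $I$ is determined by the cells. Its magnitude is at most $\alpha/2$. Taking $Q$ large completes the proof. ∎

**Lemma 6.** *Fix an integer $k\ge2$. For an integer $\ell\ge0$, let $\Psi(\ell)$ be the vector of the integrals*

$$\int_{0<x_1<\cdots<x_m<1}\prod_{i\in J}\sin(2\pi\ell x_i)\,dx,\qquad 1\le m\le k,\quad J\subset\{1,\ldots,m\}.$$

*There are finitely supported probability measures $\nu_0,\nu_1$ on the non-negative integers with $E_{\nu_0}\Psi=E_{\nu_1}\Psi$, $\nu_0\{0\}=0$ and $\nu_1\{0\}>0$.*

*Proof.* The Riemann–Lebesgue lemma gives $\Psi(\ell)\to\Psi(0)$ as $\ell\to\infty$. The affine hull of $\{\Psi(\ell):\ell\ge1\}$ is finite-dimensional and hence closed. So $\Psi(0)=\sum_{\ell\ge1}c_\ell\Psi(\ell)$ for finitely many coefficients with sum one. Give $\nu_0$ the weights $c_\ell^+$. Give $\nu_1$ weight one at zero and weights $c_\ell^-$ elsewhere. The total weights agree, and normalizing proves the lemma. ∎

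## B. Proof of Main Theorems

### B.1 Proof of Theorem 1

The bound is a sum of five terms. After reducing $c$, it suffices to treat separately the five cases in which $\rho$ is at most a small multiple of one term.

In Cases 2–4 we put $t=3g\rho\le3/8$. We compare $P_0^n$, under which $S_1=\{1\}$, with a mixture $\bar P$ of product laws under which $S_1=\{1,2\}$. By Le Cam's inequality (Tsybakov, 2009, Chapter 2), the maximal error probability is at least $\frac12-\frac14\chi^2(\bar P,P_0^n)^{1/2}$. It therefore suffices to show that $\chi^2\le4/9$.

**Case 1: $\rho\le cr_n$.** For $d<k\le p$, let $P_{(k)}$ be given by (A.3) with $a=a_0$ and with $z_d$ replaced by $(1-\rho^2)^{1/2}x_d+\rho x_k$. This model lies in $\mathcal M$, with $S_d=\{d,k\}$ and $S=\{1,\ldots,d,k\}$. Since the sine is Lipschitz,

$$\mathrm{KL}(P_{(k)},P_0)\le\chi^2(P_{(k)},P_0)\le4ed\lambda\rho^2.$$

By Fano's inequality, every estimator of $k$ has maximal error probability at least

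$$1-\frac{4ed\,n\lambda\rho^2+\log2}{\log(p-d)}.$$

As $p-d\ge4$, this is at least $1/3$ for small $c$. This also proves the statement about $S$.

**Case 2: $g\rho\le c(n\lambda)^{-1/2}$.** Take $a=D_t^{1/2}\zeta$, which is covered by Lemma 4. Since $D_0,D_t\succeq\lambda I_d$,

$$\|D_t^{1/2}-D_0^{1/2}\|_F\le\frac{\|D_t-D_0\|_F}{2\lambda^{1/2}}=\lambda^{1/2}t.$$

Thus $\chi^2(P_a,P_0)\le2e\lambda t^2$. The divergence for $n$ observations is at most $\exp(2en\lambda t^2)-1$, which is small when $c$ is small.

**Case 3: $g\rho\le c(n\lambda)^{-2\vartheta/(2\vartheta+1)}$.** Let $M=\lceil t^{-1/\vartheta}\rceil$, and divide $[1/2,1]$ into $M$ equal cells. For $\xi\in\{-1,1\}^M$, let $b_\xi(u)=2\xi_h\sin(4\pi Mu)$ on cell $h$, and zero elsewhere. Then $\int b_\xi b_{\xi'}=\xi^\top\xi'/M$ and $tM^\vartheta\le4$. So Lemma 4 applies with $t_0=0$, $\tau=t$ and $L=M$.

The likelihood ratio of one observation relative to $P_0$ is $1+(\lambda t)^{1/2}b_\xi(u)w^\top\psi(z)$. For independent uniform $\xi,\xi'$,

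$$1+\chi^2=E\Big(1+\frac{2\sigma^2\lambda t\,\xi^\top\xi'}M\Big)^n\le\exp\Big(\frac{2\sigma^4n^2\lambda^2t^2}M\Big)\le\exp\{2\sigma^4(n\lambda)^2t^{2+1/\vartheta}\}.$$

The exponent is small when $c$ is small.

**Case 4: $g\rho\le cp^{1/2}/n$.** Put $p_0=p-d$ and $\omega=(\lambda t)^{1/2}D_0^{-1/2}w$, so that $\|\omega\|^2\le t$. Draw $(Z,u)$ as under $P_0$. For $\xi\in\{-1,1\}^{p_0}$, let

$$X=\begin{pmatrix}I_d&0\\ p_0^{-1/2}\xi\omega^\top&I_{p_0}\end{pmatrix}\begin{pmatrix}Z\\ W\end{pmatrix},$$

where $W$ is an independent standard normal vector. The conditional law of $y=u$ given $X$ is the same as under $P_0$.

We check that this model lies in $\mathcal M$. The displayed matrix is the Cholesky factor of $\Sigma$. It and its inverse have norm at most two, so (C1) holds. The curve is still $a_0$, so (C3) holds. With $B=(e_1,\ldots,e_d)$, we have $\Gamma=D_0$ and $G=I_d+\omega\omega^\top$, and therefore

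$$D_0^{1/2}GD_0^{1/2}=D_t.$$

By (2.2), the $\lambda_j$ are the eigenvalues of $D_t$, which gives (C2). Also $v_j=\lambda_j^{-1/2}D_0^{1/2}o_j$, where $o_j$ are the unit eigenvectors of $D_t$. For $j\ge3$, this is $e_j$. For $j=1,2$, Lemma 4 shows that it has two non-zero entries, each of magnitude at least $2\rho\{d/(d+2)\}^{1/2}\ge\rho$. Hence (C4) holds and $S_1=\{1,2\}$.

Let $\xi,\xi'$ be independent and uniform, and put $\Upsilon=\xi^\top\xi'/p_0$. Under $P_0$, the expected product of the two single-observation likelihood ratios is

$$E\exp\{(\omega^\top Z)^2\Upsilon\}=(1-2\|\omega\|^2\Upsilon)^{-1/2}.$$

Now $2\|\omega\|^2\le3/4$, and $-\log(1-x)\le4|x|$ for $|x|\le3/4$. With $\kappa=4nt$, the inequality $e^x\le1+xe^x$ and the Cauchy–Schwarz inequality give

$$\chi^2\le Ee^{\kappa|\Upsilon|}-1\le\kappa(E\Upsilon^2)^{1/2}(Ee^{2\kappa|\Upsilon|})^{1/2}\le\Big(\frac{2\kappa^2}{p_0}\Big)^{1/2}e^{\kappa^2/p_0}.$$

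This is small when $c$ is small. It tends to zero if $p/n^2\to\infty$, as stated in Section 4.

**Case 5: $g\rho\le cn^{-\vartheta-\epsilon}$.** Choose an integer $k\ge2$ with $\vartheta/k\le\epsilon$, and take $\nu_0,\nu_1$ from Lemma 6. Let $\bar\ell$ be the largest point of their supports, and let $\kappa=\nu_1\{0\}$. Set

$$M=\lceil100\kappa^{-1}n^{1+1/k}\rceil,\qquad \tau=6g\rho/\kappa,\qquad L=M\bar\ell.$$

For small $c$, we have $\tau\le1/2$ and $\tau L^\vartheta\le4$.

Divide $[1/2,1]$ into $M$ equal cells, and draw $\ell_1,\ldots,\ell_M$ independently from $\nu_0$ or from $\nu_1$. Let $b(u)=2\sin(4\pi M\ell_hu)$ on cell $h$, and zero elsewhere. Define $a$ as in Lemma 4 with $t_0=-\tau$. Then

$$t=-\tau\,|\{h:\ell_h=0\}|/M.$$

Under $\nu_0$, $t=0$ surely. Under $\nu_1$, Chebyshev's inequality shows that the fraction of zero frequencies is at least $\kappa/2$ with probability at least $1-4/(\kappa M)\ge24/25$. On that event, $P_a\in\mathcal M$ and $S_1=\{1,2\}$.

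We next compare the laws of the concomitants under the two mixtures. The cell counts and the observations with $u_i\le1/2$ have the same law under both, and are independent of the $\ell_h$. Given these, different cells are independent. Relative to the standard normal law, the concomitants in a cell with $m$ observations have density

$$m!\,E_\nu\int_{0<v_1<\cdots<v_m<1}\prod_{i=1}^m\{1+2(\lambda\tau)^{1/2}\sin(2\pi\ell v_i)w^\top\psi(z_i)\}\,dv.$$

For $m\le k$, this is linear in $E_\nu\Psi$, so it is the same for $\nu=\nu_0$ and $\nu=\nu_1$. The total variation distance between the two laws is thus at most the probability that some cell has more than $k$ observations. That probability is at most

$$M\binom n{k+1}(2M)^{-k-1}\le\frac1{48}.$$

Apply Lemma 5 with $\alpha=1/100$ to the test $1(\hat S_1\ne\{1\})$, averaged over any randomization, and to the finite family of all these laws. With $y=\mathcal H(u)$, its two average error probabilities sum to at least $1-1/48-2/100$. Discarding the event of prior probability at most $1/25$, the maximal error over $\mathcal M$ is at least

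$$\tfrac12(1-1/48-2/100-1/25)>1/3.$$

This completes the proof. ∎

### B.2 Proof of Theorem 2

Put $\bar\delta_n=\delta_n+n^{-\vartheta}$. The estimator does not depend on $\alpha$. It therefore suffices to prove that its error probability tends to zero along every sequence of parameters and models with $\rho/(r_n+\bar\delta_n/g)\to\infty$. Indeed, if no constant $C$ worked for some $\alpha$, the failures at $C=1,2,\ldots$ would form such a sequence. For the statement about $S$, we use only $\rho/r_n\to\infty$.

By (A.1), $\rho/r_n\to\infty$ implies $n\to\infty$, $n\lambda\to\infty$ and $s\log(p)/(n\lambda)\to0$. With probability tending to one, the slices of Step 1 have probabilities in $[1/(2H_0),2/H_0]$. We condition on such slices.

**(1) Recovery of the union.** Let $\tilde\Theta$ be the estimator of Lemma 3 on part 2. Note that $\{\log(p)/n\}^{1/2}=o(\theta)$. By Lemma 3,

$$\min_{k\in S}\|\tilde\Theta_{k\cdot}\|\ge\rho K^{-1/2}\sigma_d(\tilde R)-\max_k\|\tilde E_{k\cdot}\|\ge\{3-o_p(1)\}\theta.$$

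The score matrix $n^{-1}\mathcal X^\top(\mathcal Y-\mathcal X\tilde\Theta)$ has zero rows on $S$. For $k\notin S$, $X_k$ is a linear function of $X_S$ plus a Gaussian error that has variance at most $K$ and is independent of $(X_S,y)$. Each column of $\mathcal Y-\mathcal X\tilde\Theta$ is orthogonal to $\mathcal X_S$ and has norm at most $n^{1/2}$. So each remaining score is conditionally centered Gaussian with variance at most $K/n$.

Hence, with probability tending to one, the following all hold: $\min_{k\in S}\|\tilde\Theta_{k\cdot}\|\ge2\theta$, every row of the score matrix has norm at most $\mu/2$, and the event of Proposition 1 occurs. We work on this event.

Suppose that $\mathcal A=\mathcal A_{l-1}$ satisfies $|S\triangle\mathcal A|\le s$, as it does for $l=1$. Put $\Delta=\hat\Theta^{(l)}-\tilde\Theta$. Comparing the objective (3.1) at the two matrices gives

$$\frac{\|\mathcal X\Delta\|_F^2}{2n}\le\frac\mu2|\Delta|_{S^c}+\mu|\Delta|_{S\setminus\mathcal A}-\mu|\Delta|_{(S\cup\mathcal A)^c}\le\mu|\Delta|_{S\triangle\mathcal A}-\frac\mu2|\Delta|_{(S\cup\mathcal A)^c}.\tag{B.1}$$

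It follows that $\sum_k\|\Delta_{k\cdot}\|\le3|\Delta|_{S\cup\mathcal A}\le3(2s)^{1/2}\|\Delta\|_F$. Apply Proposition 1 to each column of $\Delta$ and use Minkowski's inequality. Since $s\log(p)/n\to0$, we eventually have

$$\frac{\|\mathcal X\Delta\|_F}{n^{1/2}}\ge\frac{\|\Delta\|_F}{4K^{1/2}}-9\Big(\frac{K\log p}n\Big)^{1/2}\sum_k\|\Delta_{k\cdot}\|\ge\frac{\|\Delta\|_F}{5K^{1/2}}.$$

Substituting in (B.1),

$$\|\Delta\|_F\le50K\mu|S\triangle\mathcal A|^{1/2}=\tfrac12\theta|S\triangle\mathcal A|^{1/2}.$$

Every $k\in S\triangle\mathcal A_l$ has $\|\Delta_{k\cdot}\|\ge\theta$. Thus $|S\triangle\mathcal A_l|\le|S\triangle\mathcal A_{l-1}|/4$. After $\lceil\log_2p\rceil$ stages, $\hat S=S$.

This proves the statement about $S$. We may now analyze Steps 3 and 4 with $S$ in place of $\hat S$, so that $\hat B_1$ and $\hat B_2$ are independent.

**(2) The two bases.** For $i=1,2$, let $\tilde\Theta_i=B\tilde R_i+\tilde E_i$ be the least squares matrices of Step 3. Since $\sigma_d(\tilde\Theta_i)\ge K^{-1/2}\sigma_d(\tilde R_i)$, the singular value decomposition gives $\hat B_i=\tilde\Theta_iQ_i$ with $\|Q_i\|=O_p(\lambda^{-1/2})$. Hence

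$$\hat B_i=BA_i+E_i,\qquad A_i=B^\top\Sigma\hat B_i,\qquad E_i=\tilde E_iQ_i.$$

By Lemma 3,

$$\|E_i\|=o_p(1),\qquad \max_k\|(E_i)_{k\cdot}\|=O_p(r_n),\qquad \|AE_i\|_F=O_p\{(n\lambda)^{-1/2}\}\|A\|_F\tag{B.2}$$

for any $A$ independent of the part used for $\hat B_i$. As $\hat B_i$ has orthonormal columns, both $\|A_i\|$ and $\|A_i^{-1}\|$ are $O_p(1)$. For $r=1,2$,

$$\hat B_1^\top\Sigma^r\hat B_2-A_1^\top B^\top\Sigma^rBA_2=(B^\top\Sigma^rE_1)^\top A_2+\hat B_1^\top\Sigma^rE_2=O_p\{(n\lambda)^{-1/2}\}.\tag{B.3}$$

Here the last step uses (B.2) and the independence of the two parts. We also have, exactly, $\hat B_1^\top\Lambda\hat B_2=A_1^\top\Gamma A_2$.

**(3) The three matrices.** Condition on $\hat B_1,\hat B_2$, and let $b_1,b_2$ be a column of each. The entries of $\hat N$ are unbiased for those of $\hat B_1^\top\Sigma\hat B_2$, with variance $O(1/n)$.

An entry of $\hat G$ is a U-statistic with kernel $(b_1^\top x)(x^\top x')(b_2^\top x')$ and mean $b_1^\top\Sigma^2b_2$. Its two first-order projections, such as $(b_1^\top x)(x^\top\Sigma b_2)$, have bounded variance. The kernel has second moment $\mathrm{tr}(\Omega_1\Omega_2)\le9K^4p$, because

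$$\Omega_r=E\{(b_r^\top X)^2XX^\top\}=(b_r^\top\Sigma b_r)\Sigma+2\Sigma b_rb_r^\top\Sigma\preceq3K^2I_p.$$

By Hoeffding's variance formula, the entry has variance $O(1/n+p/n^2)$.

For $\hat\Gamma$, put $H=(n\lambda)^{2/(2\vartheta+1)}$, so that $n/(2H)\le m\le n/H+2$. In particular, $m=o(n)$, and the discarded observations affect only constants. The bound of Lemma 2 is at most

$$C\{(\lambda/n)^{1/2}+H^{1/2}/n+\lambda H^{-\vartheta}+\lambda n^{-\vartheta}\}\le C\lambda\bar\delta_n.$$

Combining these bounds with (B.3),

$$\hat N=A_1^\top A_2+O_p(\bar\delta_n),\qquad \hat G=A_1^\top GA_2+O_p(\bar\delta_n),\qquad \hat\Gamma=A_1^\top\Gamma A_2+O_p(\lambda\bar\delta_n).$$

Since $\bar\delta_n\to0$ and $\|\Gamma\|\le K^2\lambda$, we obtain

$$\hat T=A_2^{-1}\Gamma GA_2+O_p(\lambda\bar\delta_n).\tag{B.4}$$

**(4) The individual supports.** Let $\Pi=A_2^{-1}(v_1,\ldots,v_d)$. By (2.2), both $\|\Pi\|$ and $\|\Pi^{-1}\|$ are $O_p(1)$. By (B.4),

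$$\Pi^{-1}\hat T\Pi=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)+\mathcal E,\qquad \|\mathcal E\|=O_p(\lambda\bar\delta_n)=o_p(g\lambda).$$

With probability tending to one, the Gershgorin discs of this real matrix are disjoint. Each then contains one real eigenvalue $\hat\lambda_j$, and $|\hat\lambda_j-\lambda_j|<g\lambda/2$. A corresponding unit eigenvector $o$ satisfies $(\hat\lambda_j-\lambda_l)o_l=(\mathcal Eo)_l$ for every $l$. With a suitable sign, it follows that $o=e_j+O_p(\bar\delta_n/g)$.

The vector $\hat B_2\hat v_j$ is, up to sign, the normalization of

$$\hat B_2\Pi o=\beta_j+E_2\Pi e_j+\hat B_2\Pi(o-e_j).$$

By (B.2), the last two terms are $o_p(1)$ in Euclidean norm and $O_p(r_n+\bar\delta_n/g)=o_p(\rho)$ in maximum norm. Recall that $K^{-1}\le\|\beta_j\|\le K$. The entries of $\hat B_2\hat v_j$ therefore have magnitude at least $\{1-o_p(1)\}\rho/K$ on $S_j$, and are uniformly $o_p(\rho)$ off $S_j$. Thresholding at $\rho/(2K)$ gives $\hat S_j=S_j$ for all $j$, with probability tending to one. ∎

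### B.3 Proof of Theorem 3

Exactly $\lfloor H/2\rfloor$ of the intervals $[(h-1)/H,h/H]$ lie in $[1/2,1]$. Let $I_h$ be the middle half of each of them. Put $b(u)=2\sin(4\pi Hu)$ on these $I_h$, and zero elsewhere. Then $b$ is $8\pi H$-Lipschitz, $\int_{I_h}b=0$, and $\int b^2=\lfloor H/2\rfloor/H\ge1/3$.

Take $t_0=0$ and $\tau=3g\rho/\int b^2$. Then $\tau\le9/8$ and $\tau H^\vartheta\le3$. By Lemma 4, the resulting model $P_a$ lies in $\mathcal M$ and has $S_1=\{1,2\}$, whereas $P_0$ has $S_1=\{1\}$.

Let $\tilde u$ be the midpoint of $I_h$ if $u\in I_h$ for some $h$, and let $\tilde u=u$ otherwise. Because $b$ integrates to zero on each $I_h$, the pair $(X,\tilde u)$ has the same law under $P_a$ and $P_0$.

The slice label of observation $i$ is $\lceil HF_n(u_i)\rceil$, where $F_n$ is the empirical distribution function. If $u_i$ lies outside all the $I_h$, its rank is determined by $\tilde u_1,\ldots,\tilde u_n$. If $u_i\in I_h$ and $\sup_x|F_n(x)-x|<1/(4H)$, its label is $h$. By the inequality $\mathrm{pr}\{\sup_x|F_n(x)-x|\ge v\}\le2e^{-2nv^2}$ of Massart (1990), the latter event fails with probability at most $2e^{-n/(8H^2)}$.

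Outside that failure event, the labels equal one fixed function of $\tilde u_1,\ldots,\tilde u_n$ under both models. The two laws of the sliced data are therefore within $4e^{-n/(8H^2)}$ in total variation. Le Cam's inequality completes the proof. ∎

### B.4 Proof of Corollary 1

Cases 1, 2, 3 and 5 of Section B.1 have $\Sigma=I_p$, where the two definitions of $(\lambda_j,\beta_j)$ coincide. They give the lower bound.

For the upper bound, we now have $\beta_j=Bv_j$, where the $v_j$ are orthonormal eigenvectors of $\Gamma$ with eigenvalues $\lambda_j$. The facts listed at the start of Section A.1 remain valid, and so do Lemmas 1–3 and parts (1) and (2) of Section B.2. The term $p^{1/2}/n$ entered part (3) only through $\hat G$, which is no longer used. With that term removed from $\bar\delta_n$, equation (B.4) is replaced by

$$\hat N^{-1}\hat\Gamma=A_2^{-1}\Gamma A_2+O_p(\lambda\bar\delta_n).$$

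Part (4) then applies without change. ∎
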